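# A $\kappa^{3/4}$ Lower Bound for Monotone Projected Gradient in Simplex Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the choice of step sizes can accelerate the projected gradient (PG) method for least squares on the probability simplex. Chen, Zhu, Zhu and Wang (2025) showed that backtracking reaches statistical precision in $O(\kappa)$ iterations, up to a logarithm, where $\kappa$ is the ratio of smoothness to restricted strong convexity. For every large $\kappa$, we construct a strongly convex problem of dimension $O(\kappa^2)$ and a starting point from which every step sequence that never increases the loss needs $\Omega(\kappa^{3/4})$ iterations to reduce the error tenfold. The noise is zero or polynomially small in $\kappa$, and the steps may be chosen with full knowledge of the problem. If the loss only has to stay below its initial value, a variant gives $\Omega(\kappa^{2/3})$. Without the constraint, $O(\sqrt\kappa)$ descending steps suffice, up to a logarithm. Conversely, we give a rule that knows the smoothness and convexity constants, obeys the usual sufficient descent condition, and needs $O(\kappa^{0.929})$ iterations, up to a logarithm. The best exponent under sufficient descent therefore lies between $3/4$ and $0.929$.

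**Keywords:** simplex constrained least squares, projected gradient descent, line search, lower bound, step-size acceleration

## 1. Introduction

Suppose that we observe $y=Xw^*+\xi$, where $X\in\mathbb R^{n\times p}$, the vector $\xi$ is noise, and the weights $w^*$ belong to
$$\Delta=\{w\in\mathbb R^p:\ w\ge0,\ \mathbf 1^\top w=1\}.$$
Write $S^*$ for the support of $w^*$ and $s^*$ for its size. The weights are commonly estimated by solving
$$\min_{w\in\Delta} f(w)=\frac1{2n}\|Xw-y\|^2 .\tag{1}$$
The PG method for this problem is
$$w^{t+1}=\mathcal P_\Delta\big[w^t-h_t\nabla f(w^t)\big],\qquad h_t>0.\tag{2}$$

Chen et al. (2025) build their tail screening procedure on (2). Their Algorithm 1 leaves the step size open, and their analysis asks it to pass a sufficient descent test. For backtracking, their Theorem 10 shows that the distance to $w^*$ shrinks by a constant factor every $O(\kappa)$ iterations until it reaches the statistical error. Here $\kappa=L_f/\mu_f$, with the constants defined in Section 3.1. We ask how much a better choice of step sizes could improve this dependence on $\kappa$.

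### 1.1 Step sizes fixed in advance

For unconstrained quadratics, the Chebyshev steps of Young (1953) replace $\kappa$ by $\sqrt\kappa$. For smooth strongly convex functions, the silver steps of Altschuler and Parrilo (2025) replace it by $\kappa^\vartheta$, where
$$\vartheta=\log_{1+\sqrt2}2\approx0.7864 .$$
Bok and Altschuler (2025) extended this to proximal and projected steps. These schedules do not guarantee descent at each iteration.

Ma and Chen (2026) showed that predetermined schedules cannot attain the fully accelerated rate on smooth convex functions. A lower bound of this type chooses the function after the schedule, so it does not apply to a line search.

### 1.2 Step sizes that depend on the problem

Particular adaptive rules are known to be slow. Exact line search can need order $\kappa$ iterations (Akaike, 1959; de Klerk et al., 2017), and projected Barzilai–Borwein steps without a safeguard can cycle (Dai and Fletcher, 2005). These examples leave open whether a better rule exists.

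For all adaptive rules together, the best lower bound we know is the classical $\Omega(\sqrt\kappa)$ for first-order methods (Nemirovski and Yudin, 1983). It cannot separate line search from momentum, which attains that order on strongly convex constrained problems (Nesterov, 2013).

### 1.3 Proposal and contribution

1. **A lower bound above $\sqrt\kappa$ for all monotone rules.** On one problem with zero or small noise, and from one starting point, every step sequence that does not increase the loss needs $\Omega(\kappa^{3/4})$ iterations. We also treat rules that allow a bounded increase. The constraint is responsible: without it, there are descending steps that reproduce the conjugate gradient iterate.

2. **An upper bound below $\kappa$.** Under the smoothness and restricted convexity conditions of Chen et al. (2025), with known constants, a rule that passes their descent test attains the exponent $(2+\vartheta)/3<0.929$.

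The two exponents do not match, and we do not determine the optimal one.

### 1.4 Outline of the paper

Section 2 describes the hard problem and the new rule. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

### 1.5 Notations

The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between lines. We write
$$Q=\frac{X^\top X}{n},\qquad \zeta=\frac{X^\top\xi}{n},\qquad H_t=\sum_{k<t}h_k,\qquad P_t(\lambda)=\prod_{k<t}(1-h_k\lambda).$$
The *duration* of a sequence of steps is the sum of its step sizes.

## 2. Methodology

### 2.1 Projected gradient method and descent conditions

**Definition 1** *A run $w^0,\dots,w^T$ of (2):*

- *has sufficient descent if $h_t\,d^\top Qd\le\|d\|^2$ at every step, where $d=w^{t+1}-w^t$;*
- *is monotone if $f(w^{t+1})\le f(w^t)$ at every step;*
- *is $B$-bounded, for $B\ge1$, if $f(w^t)-f(w^*)\le B\{f(w^0)-f(w^*)\}$ for every $t$.*

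**Remark 2** The first condition is inequality (3) of Chen et al. (2025), with $M^t=1/h_t$. It implies monotonicity, because projection gives $\langle\nabla f(w^t),d\rangle\le-\|d\|^2/h_t$. Armijo search and exact search along the projection arc are also monotone. The nonmonotone test of Grippo et al. (1986), applied along this arc with any trial steps, gives a $1$-bounded run.

### 2.2 A design that forbids long steps

Fix a large $\kappa$ and put $\mu=1/\kappa$. Set
$$h_\star=\begin{cases}\sqrt\kappa&\text{for monotone runs},\\ (B\kappa^2)^{1/3}&\text{for $B$-bounded runs},\end{cases}\qquad J=\lceil\kappa/h_\star\rceil,\qquad R=\lceil\kappa^2\rceil .$$
The vectors
$$u_0=\frac{(2,\,-1+\sqrt3,\,-1-\sqrt3)}{\sqrt{12}},\quad u_1=\frac{(2,\,-1-\sqrt3,\,-1+\sqrt3)}{\sqrt{12}},\quad u_2=\frac{(1,1,1)}{\sqrt3}$$
are orthonormal, and each has first entry $1/\sqrt3$.

For $n\ge p\ge2\kappa^2$, choose $X$ so that $Q$ is block diagonal with the following blocks.

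- **Triggers.** There are $J$ blocks of size three, each equal to
$$A=u_0u_0^\top+2\mu\,u_1u_1^\top+\mu\,u_2u_2^\top .$$
- **Probe.** One block has size $R$ and orthonormal eigenvectors $\mathbf 1/\sqrt R,\phi_1,\dots,\phi_{R-1}$. The first eigenvalue is $\mu$. The others, $\lambda_1,\dots,\lambda_{R-1}$, are equally spaced from $1/h_\star$ to $1$, endpoints included.
- **Null coordinates.** The remaining block is $\mu I$.

Thus $\mu I\preceq Q\preceq I$ and $Q\mathbf 1=\mu\mathbf 1$.

Let $S^*$ consist of the probe and the last two coordinates of every trigger, and let $w^*$ be uniform on $S^*$. The starting point is $w^0=w^*+\kappa^{-3}\bar\delta$, where
$$\bar\delta=\begin{cases}u_1-(j/J)\,u_2&\text{on trigger } j=1,\dots,J,\\[2pt] \dfrac{\sqrt3\,(J+1)}{2R}\,\mathbf 1+\kappa^{-2}\sum_i\phi_i&\text{on the probe},\\[6pt] 0&\text{on the null coordinates}.\end{cases}$$
The vector $\bar\delta$ sums to zero, is nonnegative off $S^*$, and satisfies $J\le\|\bar\delta\|^2\le2J+1$. Hence $w^0\in\Delta$ for large $\kappa$.

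The idea for monotone runs is as follows. Each trigger drifts at speed about $\mu$ in a nearly flat direction, and their first coordinates reach zero at intervals of about $\kappa/J$ in duration. A much longer step $h$ makes the projection clip at least one of them. This pushes that trigger along the steep direction $u_0$, at a cost of order $\mu^2h^2$, while all the triggers together gain only $O(J\mu^2h)$. With $J\approx\sqrt\kappa$, descent forces $h=O(\sqrt\kappa)$. The probe then forces the *average* step to be $O(\kappa^{1/4})$.

### 2.3 A recursive step-size rule

Let $\rho=1+\sqrt2$. In units of $1/L_f$, define the step sequences
$$\mathsf S_0=(1),\qquad \mathsf S_{k+1}=(\mathsf S_k,\ \rho^{k-1},\ \mathsf S_k).$$
The sequence $\mathsf S_k$ has $2^{k+1}-1$ steps and duration $\rho^k$. Let $N$ be the absolute integer constant of Lemma 11.

**Algorithm 1** (PG with recursive backtracking)

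> **Input:** $w^0\in\Delta$, $L_f$, $\mu_f$.
>
> Take one step of size $1/L_f$. Then call $\mathrm{Run}(K)$ repeatedly, with $K=\lfloor\frac13\log_\rho\kappa\rfloor$.
>
> $\mathrm{Run}(k)$:
> 1. Try the steps $\mathsf S_k$ from the current point.
> 2. If all of them have sufficient descent, accept them.
> 3. Otherwise discard them and call $\mathrm{Run}(k-1)$ exactly $3N$ times.

A step of size $1/L_f$ always passes the test, so $\mathrm{Run}(0)$ always accepts.

**Remark 3** The sequences $\mathsf S_k$ are a variant of the silver schedule. Joining two schedules by one long step is an idea of Altschuler and Parrilo (2025), developed by Zhang and Jiang (2024) and Grimmer et al. (2024). Lemma 10 proves the form we need for projected steps. The new ingredient is Lemma 11, which shows that each rejection is followed by a definite decrease in the norm of a subgradient.

## 3. Theoretical Properties

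### 3.1 Conditions

We use the first two conditions of Chen et al. (2025), written for the quadratic loss.

**(C1)** $\|Q(w-u)\|\le L_f\|w-u\|$ for all $w,u\in\Delta$.

**(C2)** $(w-u)^\top Q(w-u)\ge\mu_f\|w-u\|^2$ for all $w,u\in\Delta$ such that $w-u$ is nonnegative off $S^*$, where $\mu_f>0$.

Their statistical precision is
$$\varepsilon_{\rm stat}=4\sqrt{s^*}\,\|\zeta\|_\infty/\mu_f .$$
The design in Section 2.2 satisfies (C1) and (C2) with $L_f=1$ and $\mu_f=1/\kappa$.

### 3.2 Lower bounds for projected gradient

**Theorem 4 (Iteration Lower Bound)** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge p\ge2\kappa^2$. Take $X,w^*,w^0$ from Section 2.2, and let $\xi$ be any vector with $\|\zeta\|_1\le\kappa^{-10}$. Then*
$$\|w^T-w^*\|\ge\tfrac1{10}\|w^0-w^*\|$$
*in each of the following cases.*

*(a) The design uses $h_\star=\sqrt\kappa$, the run is monotone, and $T\le c\,\kappa^{3/4}$.*

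*(b) The design uses $h_\star=(B\kappa^2)^{1/3}$ with $1\le B\le\kappa/\log^4\kappa$, the run is $B$-bounded, and $T\le c\,\kappa^{2/3}B^{-1/6}$.*

**Remark 5** The problem is fixed before the steps are chosen. They may therefore depend on $X$, $y$ and even $w^*$, with unlimited computation.

The delay occurs well before statistical precision is reached, since $\|w^0-w^*\|\ge\kappa^{-3}$ while $\varepsilon_{\rm stat}\le6\kappa^{-8}$. The noise condition holds for $\xi=0$. For independent centered noise of variance $\sigma^2$, we have $\mathbb E\|\zeta\|_1\le p\sigma/\sqrt n$, so it also holds with high probability for polynomially large $n$.

Part (b) shows that attaining $\kappa^{1/2+o(1)}$ iterations on all problems requires allowing the excess loss to grow by a factor $\kappa^{1-o(1)}$.

The next result shows that descent alone is no obstacle to acceleration. Its proof uses reciprocal Ritz values as step sizes, as in Fletcher (2012).

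**Proposition 6** *Suppose that $\mu_fI\preceq Q\preceq L_fI$, and remove the projection from (2). For every $w^0$ and $T$, there are $T$ steps with sufficient descent such that*
$$f(w^T)-\min_{\mathbb R^p}f\le4e^{-4T/\sqrt\kappa}\Big\{f(w^0)-\min_{\mathbb R^p}f\Big\}.$$

### 3.3 Faster convergence under sufficient descent

**Theorem 7 (Improved Convergence Rate)** *Suppose that (C1) and (C2) hold, and let $w^0\in\Delta$ and $0<\varepsilon<1$. Every accepted step of Algorithm 1 has sufficient descent. After at most*
$$C\,\kappa^{(2+\vartheta)/3}\log(2\kappa/\varepsilon)$$
*PG steps, counting discarded ones, the current iterate and all later accepted iterates satisfy $\|w-w^*\|\le\varepsilon+\varepsilon_{\rm stat}$.*

Call an exponent $\gamma$ *attainable* if, for every problem satisfying (C1) and (C2), every start and every $0<\varepsilon<1$, some run with sufficient descent reaches error $\varepsilon+\varepsilon_{\rm stat}$ within $C_\gamma\kappa^\gamma\log(2\kappa/\varepsilon)$ steps. Chen et al. (2025) show that $\gamma=1$ is attainable. Theorem 7, together with Theorem 4(a) for $\xi=0$ and $\varepsilon=\kappa^{-4}$, gives the following.

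**Corollary 8** *The infimum $\gamma^*$ of the attainable exponents satisfies*
$$\frac34\le\gamma^*\le\frac{2+\vartheta}{3}<0.929 .$$

## 4. Conclusion and Discussion

Better step sizes improve the linear dependence on $\kappa$ by a polynomial factor, even under sufficient descent. However, no monotone choice of steps in (2) attains the rate of momentum methods on all simplex constrained least squares problems.

Several questions remain. The first is the value of $\gamma^*$. Second, our lower bound concerns a tenfold reduction of the error, and we have not proved an additional factor $\log(1/\varepsilon)$. Third, the construction has $s^*\asymp\kappa^2$ and $n\ge p$, so much sparser problems may behave differently. Finally, Theorem 4 does not cover unrestricted growth of the loss, or updates other than (2), such as a search along the segment to the projected point.

## Appendix A. Technical Proofs

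### A.1 Proof of Theorem 4

Throughout, $\kappa$ is sufficiently large, and $B=1$ in case (a). In both cases,
$$\log^{4/3}\kappa\le\kappa/h_\star\le J\le2\kappa/h_\star\le2\sqrt\kappa,\qquad 4BJ\le\kappa,\qquad BJ^3\le8\kappa^{3/2}.$$

**Step 1: absorbing the noise.** Let $\bar\zeta$ be the mean of the entries of $\zeta$. Define
$$\tilde w=w^*+Q^{-1}(\zeta-\bar\zeta\mathbf 1),\qquad \delta^t=\kappa^3(w^t-\tilde w),\qquad \delta^*=\kappa^3(w^*-\tilde w),\qquad \ell=-\kappa^3\tilde w .$$
Since $Q\mathbf 1=\mu\mathbf 1$, the entries of $\tilde w$ sum to one. The block structure gives $\|Q^{-1}\|_{1\to1}\le\kappa\sqrt R$. Therefore
$$\|\delta^*\|_1\le\kappa^{-4},\qquad\delta^0=\bar\delta+\delta^*,\qquad \ell_i=\delta_i^*\quad(i\notin S^*).$$

Put $E(\delta)=\frac12\delta^\top Q\delta$. Then $f(w^t)$ equals $\kappa^{-6}E(\delta^t)$ plus a constant. Projection onto the simplex subtracts a common threshold and clips at zero. Thus, coordinatewise,
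$$\delta^{t+1}=\max\{(I-h_tQ)\delta^t-\tau_t\mathbf 1,\ \ell\}\tag{3}$$
for a scalar $\tau_t$. Both $\delta^{t+1}$ and $(I-h_tQ)\delta^t$ sum to zero, so $\tau_t\ge0$.

Direct calculation gives $E(\bar\delta)\le\frac32J\mu+\mu$, and hence $E(\delta^0)\le2J\mu$. Either hypothesis on the run implies $E(\delta^t)\le BE(\delta^0)$. For $t\le T$ we obtain
$$E(\delta^t)\le2BJ\mu,\qquad\|\delta^t\|^2\le4BJ\le\kappa.\tag{4}$$
On $S^*$ we have $\ell_i\le-\kappa/3$, because $s^*\le2\kappa^2$. By (4), coordinates in $S^*$ are never clipped.

**Step 2: the probe.** Let $m_t$ be the mean of the probe coordinates of $\delta^t$. By (3) and (4),
$$m_{t+1}=(1-\mu h_t)m_t-\tau_t,\qquad |m_t|\le\sqrt{4BJ/R}\le6\kappa^{-1/4}/J.\tag{5}$$
The threshold does not affect the directions $\phi_i$, so
$$\langle\phi_i,\delta^t\rangle=P_t(\lambda_i)\langle\phi_i,\delta^0\rangle .$$
Since $\langle\phi_i,\delta^0\rangle\ge\kappa^{-2}/2$, (4) gives
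$$|P_t(\lambda_i)|\le\kappa^3\qquad(t\le T,\ 1\le i<R).\tag{6}$$
In particular, $|P_t(1)|\le\kappa^3$.

**Step 3: triggers that have not been clipped.** Fix $t\le T$ with $H_t\le\kappa/4$. For $k\le t$, we have $P_k(\mu)\in[3/4,1]$ and $P_k(2\mu)\in[1/2,1]$. The ratio $q_k=P_k(2\mu)/P_k(\mu)$ is nonincreasing and lies in $[1/2,1]$.

Let $v_j^k$ be the block of $\delta^k$ on trigger $j$. Define
$$\bar v_j^k=P_k(2\mu)u_1-(j/J)P_k(\mu)u_2,\qquad \hat v_j^k=m_k\mathbf 1+P_k(A)(v_j^0-m_0\mathbf 1).$$
By (5), $\hat v_j^{k+1}=(I-h_kA)\hat v_j^k-\tau_k\mathbf 1$. Thus $\hat v_j$ follows (3) without clipping. Moreover,
$$\hat v_j^k-\bar v_j^k=\{m_k-P_k(\mu)m_0\}\mathbf 1+P_k(A)(v_j^0-\bar v_j^0),$$
and $\|v_j^0-\bar v_j^0\|\le\kappa^{-4}$. From (5) and (6),
$$|\langle u_0,\hat v_j^k\rangle|\le\mu,\qquad\|\hat v_j^k-\bar v_j^k\|\le\frac1{200J}\qquad(k\le t).\tag{7}$$
If $t<T$, both bounds also hold for $k=t+1$, the second with an extra factor $1+2\mu h_t$.

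The first entry of $\bar v_j^k$ is $P_k(\mu)(q_k-j/J)/\sqrt3$. If $q_t-j/J\ge1/J$, this is at least $0.4/J$ for all $k\le t$. The first entry of $\hat v_j^k$ then exceeds its lower bound in (3). By induction,
$$v_j^k=\hat v_j^k\quad\text{for all }k\le t,\qquad\text{whenever }q_t-j/J\ge1/J.\tag{8}$$

This applies to all $j\le J/4$. Hence at least $J/5$ triggers have $\|v_j^t\|\ge0.49$, and
$$\|\delta^t-\delta^*\|\ge\sqrt J/5\ge\|\bar\delta\|/10 .$$
This is the claimed error bound at time $t$. It remains to prove that $H_T\le\kappa/4$.

**Step 4: long steps are impossible.** We show that, for an absolute constant $C_0\ge8$,
$$h_t\le C_0h_\star\qquad\text{whenever }t<T\text{ and }H_t\le\kappa/4.\tag{9}$$
Write $h=h_t$. We may assume that $h\ge8h_\star$, so that $\mu h\ge8/J$.

Choose $j$ with $1/J\le q_t-j/J<2/J$. The first entry of $\bar v_j^{t+1}$ is
$$\frac{P_t(\mu)}{\sqrt3}\Big\{(q_t-j/J)-\mu h\,(2q_t-j/J)\Big\}\le-\frac{\sqrt3}{16}\,\mu h .$$
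By (7) and (8), clipping therefore gives $v_j^{t+1}=\hat v_j^{t+1}+(\nu,0,0)$ with $\nu\ge\mu h/10$. Using the first bound in (7), we conclude that
$$\langle u_0,v_j^{t+1}\rangle\ge\frac{\mu h}{20},\qquad\langle u_0,v_j^{t+1}-v_j^t\rangle\ge\frac{\mu h}{20}.\tag{10}$$

In case (b), (4) and (10) give
$$\tfrac12(\mu h/20)^2\le2BJ\mu\le4B/h_\star=4\mu^2h_\star^2,$$
which proves (9). In case (a), we bound the change of $E$ on every block.

*Triggers.* Consider any trigger, whether or not it has been clipped before. Let $v$ be its state at time $t$, let $d$ be its displacement, and put
$$r=\langle u_0,v\rangle,\qquad\beta=2\mu(\|v\|+1).$$
By (5), $\tau_t/h\le6\kappa^{-3/4}(2/h+\mu)\le\mu$. Hence $Av+(\tau_t/h)\mathbf 1=ru_0+e$ with $\|e\|\le\beta$, and also $\|Av\|\le|r|+\beta$.

Only the first coordinate can be clipped. So for some $\theta\in[0,1]$,
$$d=-h\,\mathrm{diag}(\theta,1,1)\,(ru_0+e).$$
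Consequently,
$$\|d\|\le h(|r|+\beta),\qquad|\langle u_0,d\rangle|\ge h\big(\tfrac23|r|-\beta\big).$$
The second inequality gives $|r|+\beta\le\frac3{2h}|\langle u_0,d\rangle|+\frac52\beta$. Since $h\ge18$, the change of $E$ on this trigger satisfies
$$\langle Av,d\rangle+\tfrac12d^\top Ad\ \ge\ \tfrac12\langle u_0,d\rangle^2-h(|r|+\beta)^2\ \ge\ \tfrac14\langle u_0,d\rangle^2-13h\beta^2 .$$
By (4), the sum of $\beta^2$ over the triggers is at most $40J\mu^2$. By (10), their total change is at least
$$\mu^2h^2/1600-520J\mu^2h .$$

*Directions $\phi_i$.* Since $h\lambda_i\ge8$, their contributions to $E$ do not decrease.

*Null coordinates and the probe mean.* For $k<t$ we have $0\le1-\mu h_k\le1$ and $\tau_k\ge0$. Induction in (3) gives $|\delta_i^t|\le|\delta_i^*|$ on the null coordinates. Since $\delta^t$ sums to zero,
$$R|m_t|\le\sqrt{3J}\,\|\delta^t\|+\kappa^{-4}\le4J .$$
These directions thus contribute at most $8\mu J^2/R+\mu^2\le33\mu^2$ to $E(\delta^t)$, and their contribution cannot fall by more.

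Adding the three bounds and using monotonicity,
$$0\ge E(\delta^{t+1})-E(\delta^t)\ge\mu^2h\,(h/1600-521J).$$
Since $J\le2h_\star$ in case (a), this proves (9).

**Step 5: the average step.** Suppose that $H_T>\kappa/4$, and let $T'\le T$ be the first index with $H_{T'}>\kappa/4$. Put $P=P_{T'}$, $a=1/h_\star$ and $M=\max_{[a,1]}|P|$.

We use two classical inequalities for a polynomial of degree $T'$ (Borwein and Erdélyi, 1995). Markov's inequality states that $|P'|\le2T'^2M/(1-a)$ on $[a,1]$. Chebyshev's inequality states that, for $x>0$,
$$|P(-x)|\le M\cosh\Big(T'\operatorname{arccosh}\frac{1+a+2x}{1-a}\Big).$$

Markov's inequality and (6) give $M\le\kappa^3+T'^2M/(R-2)$. Since $T'\le\kappa^{3/4}$, it follows that $M\le2\kappa^3$.

Now take $x=a/C_0$. The argument of $\operatorname{arccosh}$ is at most $1+8a$, and $\operatorname{arccosh}(1+8a)\le4\sqrt a$. By (9), $h_tx\le1$ for $t<T'$, so $1+h_tx\ge2^{h_tx}$. Therefore
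$$2^{\kappa/(4C_0h_\star)}\le P(-x)\le2\kappa^3\exp\big(4T'/\sqrt{h_\star}\big).$$
Because $\kappa/h_\star\ge\log^{4/3}\kappa$, this implies
$$T'\ge\frac{\kappa}{50\,C_0\sqrt{h_\star}} .$$
The quantity $\kappa/\sqrt{h_\star}$ equals $\kappa^{3/4}$ in case (a) and $\kappa^{2/3}B^{-1/6}$ in case (b). Taking $c<1/(50C_0)$ gives a contradiction. ∎

### A.2 Proof of Proposition 6

Let $g=\nabla f(w^0)$, and let $\mathcal K=\mathrm{span}\{g,Qg,\dots,Q^{T-1}g\}$ have dimension $m$. Let $Q'$ be the compression of $Q$ to $\mathcal K$, with eigenvalues $\theta_1\ge\dots\ge\theta_m>0$. Take $h_t=1/\theta_{t+1}$ for $t<m$.

For $t<m$, the gradient at $w^t$ is $g_t=P_t(Q)g=P_t(Q')g$. It belongs to $\mathcal K$ and is orthogonal to the first $t$ eigenvectors of $Q'$. Hence $g_t^\top Qg_t\le\theta_{t+1}\|g_t\|^2$, which is sufficient descent.

The projection of $g_m$ onto $\mathcal K$ is $P_m(Q')g=0$. Thus $w^m$ minimizes $f$ over $w^0+\mathcal K$, so it is the conjugate gradient iterate. If $m<T$, it is the exact minimizer, and further steps leave it fixed. Otherwise the standard conjugate gradient bound applies: the ratio of final to initial excess loss is at most
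$$4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T}\le4e^{-4T/\sqrt\kappa}.$$
∎

### A.3 Proof of Theorem 7

Here and in Section A.4, we divide $f$ by $L_f$ and work in the affine hull of $\Delta$. Centering the gradient does not change (2). We may thus assume that $0\preceq Q\preceq I$ and that $\mu_f=\mu=1/\kappa$.

A *subgradient* at $x\in\Delta$ means $\nabla f(x)$ plus an element of the normal cone of $\Delta$ at $x$. We call a run of duration $V$ from $x$ to $x'$ *certified* by a subgradient $g$ at $x'$ if
$$V^2\|g\|^2+\|x'-z\|^2+2V\{f(x')-f(z)\}\le\|x-z\|^2\qquad\text{for all }z\in\Delta.\tag{11}$$
By Lemmas 9 and 10, every run of $\mathsf S_k$ is certified, and so is every concatenation of such runs. By Lemma 9(ii), the certifying subgradients of successive accepted sequences have nonincreasing norms, the first of which is at most $\sqrt2$.

Call $w$ *finished* if $f(w)-f(w^*)\le\mu\varepsilon^2/2$. On the simplex, $\|w-w^*\|_1\le2\sqrt{s^*}\|w-w^*\|$. As in Proposition 8 of Chen et al. (2025), (C2) then gives
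$$f(w)-f(w^*)\ge\tfrac\mu2\|w-w^*\|\,\big(\|w-w^*\|-\varepsilon_{\rm stat}\big).$$
A finished point therefore has error at most $\varepsilon+\varepsilon_{\rm stat}$. By monotonicity, later accepted iterates remain finished.

It suffices to count the calls that start at unfinished points. At each level $k$, all but at most one of these calls also end at unfinished points. Put $\mathcal L=\log(2\kappa/\varepsilon)$.

*Top-level calls.* Sufficient descent, the projection inequality and (C2) give the one-step bound from the proof of Theorem 10 of Chen et al. (2025):
$$2h_t\{f(w^{t+1})-f(w^*)\}\le(1-\mu h_t)\|w^t-w^*\|^2-\|w^{t+1}-w^*\|^2 .$$
Suppose that a call ends at an unfinished point $w^{t+1}$. Its last step has size one, and all earlier iterates have loss above $f(w^*)$. Hence
$$\mu\varepsilon^2\le\|w^t-w^*\|^2\le2e^{-\mu H_t},$$
so $H_{t+1}\le C\kappa\mathcal L$. By induction, every call of level $k$ has duration at least $\rho^k$. There are thus at most $1+C\kappa\mathcal L\rho^{-K}$ top-level calls to count.

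*Rejections.* A level-$k$ call that rejects its trial produces a certified run of duration at least $3N\rho^{k-1}\ge N\rho^k$. By Lemma 11, it multiplies the squared norm of the subgradient by at most $1-(30N\rho^k)^{-2}$.

Every subgradient $g$ at an unfinished point $w$ satisfies
$$\sqrt2\,\|g\|\ge f(w)-f(w^*)>\mu\varepsilon^2/2 .$$
So at most $C\rho^{2k}\mathcal L$ of the counted level-$k$ calls reject. Each of them creates $3N$ calls of level $k-1$.

A trial at level $k$ has fewer than $2^{k+1}$ steps. The total number of steps is therefore at most
$$C\mathcal L\big\{\kappa(2/\rho)^K+(2\rho^2)^K\big\}\le C\mathcal L\,\kappa^{(2+\vartheta)/3}.$$
∎

### A.4 Technical Lemmas

**Lemma 9**

*(i) A step of size one is certified.*

*(ii) Suppose that (11) holds, and let $u=(x-x')/V$. Then $\|g\|\le\|u\|$. For every subgradient $g_0$ at $x$,*
$$\|g\|^2+\|u-g_0\|^2+\tfrac2V\big\{f(x')-f(x)-\langle g_0,x'-x\rangle\big\}\le\|g_0\|^2,\tag{12}$$
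*and the expression in braces is nonnegative.*

*(iii) Let $g_1$ be a subgradient at $x_1$, and let a step of size $b\ge0$ lead to $x_2$. Put $a=(x_1-x_2)/b$, or $a=g_1$ if $b=0$. Then $\|a\|\le\|g_1\|$, and for all $z\in\Delta$,*
$$f(x_1)-f(z)\le b\|g_1\|^2+\langle a,x_2-z\rangle,\tag{13}$$
$$\|x_2-z\|^2+2b\{f(x_1)-f(z)\}\le\|x_1-z\|^2+b^2\|g_1\|^2.\tag{14}$$

**Proof** (i) Let $d=x'-x$. The vector $-d-\nabla f(x)$ is normal to $\Delta$ at $x'$, so $g=-(I-Q)d$ is a subgradient there. Convexity and the projection inequality give
$$f(x')-f(z)\le\langle\nabla f(x),x'-z\rangle+\tfrac12d^\top Qd\le-\langle d,x'-z\rangle+\tfrac12d^\top Qd .$$
Therefore
$$\|x-z\|^2-\|x'-z\|^2-2\{f(x')-f(z)\}\ge d^\top(I-Q)d\ge\|g\|^2 .$$

(ii) Take $z=x'$ and then $z=x$ in (11). Nonnegativity is the subgradient inequality.

(iii) The case $b=0$ is immediate. For $b>0$, the vectors $g_1-\nabla f(x_1)$ and $a-\nabla f(x_1)$ are normal to $\Delta$ at $x_1$ and $x_2$, respectively. Hence
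$$f(x_1)-f(z)\le\langle\nabla f(x_1),x_1-x_2\rangle+\langle\nabla f(x_1),x_2-z\rangle\le b\langle g_1,a\rangle+\langle a,x_2-z\rangle .$$
Taking $z=x_1$ gives $\|a\|^2\le\langle g_1,a\rangle$. This proves $\|a\|\le\|g_1\|$ and (13). For (14), multiply the last display by $2b$, expand $x_1-z=(x_2-z)+ba$, and use $2\langle g_1,a\rangle-\|a\|^2\le\|g_1\|^2$. ∎

**Lemma 10** *Consider a certified run of duration $U>0$, followed by a step $b\ge0$ and a certified run of duration $V>0$. Put $W=U+b+V$. If $bW\le UV$, the whole run is certified by its final subgradient.*

Equality holds for $U=V=\rho^k$ and $b=\rho^{k-1}$. The case $b=0$ is concatenation.

**Proof** Let the successive endpoints be $x_0,x_1,x_2,x_3$, with certifying subgradients $g_1$ and $g_3$. Take $a$ from Lemma 9(iii), and put
$$\gamma_i=\|g_i\|^2,\qquad\Phi=f(x_1)-f(x_3),\qquad u=(x_2-x_3)/V .$$
Note that $b<V$, $\|a\|^2\le\gamma_1$ and $\|u\|^2\ge\gamma_3$.

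Apply (11) to the second run with $z=x_1$, and apply (13) with $z=x_3$. This gives
$$V\gamma_3+V\|u\|^2+2b\langle a,u\rangle\le2\Phi\le2b\gamma_1+2V\langle a,u\rangle.\tag{15}$$
Comparing the outer terms and using $2\langle a,u\rangle\le\gamma_1+\|u\|^2$, we get $V\gamma_3+b\|u\|^2\le(V+b)\gamma_1$. Hence $\gamma_3\le\gamma_1$.

Eliminating $\langle a,u\rangle$ from (15) gives $(V-b)\Phi\ge V^2\gamma_3-b^2\gamma_1$. Consequently,
$$(V-b)\big\{(U-b)\gamma_1+2\Phi-(W+V)\gamma_3\big\}\ge(UV-bW)(\gamma_1-\gamma_3)\ge0.\tag{16}$$

Adding (14) to the two certificates yields
$$(U^2-b^2)\gamma_1+2(U+b)\Phi+V^2\gamma_3+\|x_3-z\|^2+2W\{f(x_3)-f(z)\}\le\|x_0-z\|^2 .$$
By (16) and $U+b=W-V$, the first three terms sum to at least $W^2\gamma_3$. ∎

**Lemma 11** *There is an absolute integer $N\ge2$ with the following property. Let $D=N\rho^k$ and $\eta=1/(30D)$, and let $g_0\ne0$ be a subgradient at $x$. Suppose that some run from $x$ of duration at least $D$ is certified by a subgradient $g$ with*
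$$\|g\|^2\ge(1-\eta^2)\|g_0\|^2 .$$
*Then the run of $\mathsf S_k$ from $x$ has sufficient descent.*

**Proof** Divide lengths by $\|g_0\|$ and function values by $\|g_0\|^2$. This preserves $Q$ and the step sizes, and only convexity of the feasible set will be used. We may thus assume that $\|g_0\|=1$.

For feasible $z$, define the convex function
$$G(z)=f(z)-f(x)-\langle g_0,z-x\rangle\ \ge\ \tfrac12(z-x)^\top Q(z-x).$$
Let $u$ be the vector of Lemma 9(ii) for the given run. The points $z_H=x-Hu$ are feasible for $0\le H\le D$. By (12) and convexity,
$$\|u-g_0\|\le\eta,\qquad G(z_H)\le D\eta^2/2 .$$
In particular, for every feasible $w$,
$$f(w)-f(z_H)\ge\langle g_0,w-z_H\rangle-D\eta^2/2.\tag{17}$$

We show that the run of $\mathsf S_k$ stays close to this segment. For an iterate $w$ reached after duration $H\le\rho^k\le D/2$, put
$$e=w-z_H,\qquad\Lambda=\|e\|^2+D^2\eta^2 .$$

*Subgradients cannot be much shorter than $g_0$.* We claim that every subgradient $g'$ at $w$ satisfies
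$$1-\|g'\|^2\le C\Lambda/D^2.\tag{18}$$
This is trivial if $\Lambda\ge D^2/32$. Otherwise, $w-z_D$ differs from $(D-H)g_0$ by a vector of norm at most $\sqrt{2\Lambda}\le D/4$. Thus $l=\|w-z_D\|\ge D/4$ and $\langle g_0,w-z_D\rangle\ge l-2\Lambda/l$. By (17),
$$\|g'\|\,l\ge f(w)-f(z_D)\ge l-C\Lambda/D .$$
Since $1-\|g'\|^2\le2(1-\|g'\|)$, this proves (18).

*Growth of the error.* Consider a copy of $\mathsf S_j$ inside $\mathsf S_k$, of duration $V=\rho^j$, followed by a step $b$ with $0\le b\le V$. Use subscripts $0,1,2$ for the start of the copy, its end, and the point after the step. Let $H$ be the duration elapsed at its start, and let $g_1$ certify it.

Apply (11) with $z=z_H$ and (14) with $z=z_{H+V+b}$. Using (17) and completing the squares,
$$\|e_1+V(g_0-u)\|^2+V^2(\|g_1\|^2-1)\le\|e_0\|^2+VD\eta^2,$$
$$\|e_2\|^2\le\|e_1+b(u-g_0)\|^2+b^2(\|g_1\|^2-1)+bD\eta^2 .$$
Both $2V\eta\|e_1\|$ and $VD\eta^2$ are at most $(V/D)\Lambda_1$. Put $\Gamma=V^2\max\{\|g_1\|^2-1,0\}$. With (18), the two inequalities give
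$$\Lambda_1+\Gamma\le\Lambda_0+C_1(V/D)\Lambda_1,\qquad\Lambda_2\le\Lambda_1+\Gamma+C_1(V/D)\Lambda_1,$$
where $C_1$ is absolute and does not depend on $N$. Choose $N\ge6C_1$. Then $\Lambda_1\le2\Lambda_0$, and
$$\max\{\Lambda_1,\Lambda_2\}\le(1+4C_1V/D)\,\Lambda_0 .$$

By induction on $k$, every nonempty initial segment of $\mathsf S_k$ is a concatenation of pairs $(\mathsf S_j,\rho^{j-1})$, with the last step possibly omitted. Their durations sum to at most $\rho^k=D/N$. Every iterate therefore satisfies
$$\Lambda\le e^{4C_1/N}D^2\eta^2\le2D^2\eta^2,$$
that is, $\|e\|\le D\eta=1/30$.

*Sufficient descent.* Let $d$ be the displacement of a step $h$ in $\mathsf S_k$. Then $\|d+hu\|\le2/30$. Also,
$$\|Q^{1/2}hu\|^2\le2G(z_h)\le D\eta^2\le1/900 .$$
Hence $\|Q^{1/2}d\|\le1/10$ and $\|d\|\ge h-1/10$. Since $h\ge1/\rho>0.4$,
$$h\,d^\top Qd\le h/100\le(h-1/10)^2\le\|d\|^2 .$$
∎
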